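# A short cavity proof of the sharp asymptotics of under-bagging

Claude

*Autonomous unpublished manuscript*

## Abstract

Under-bagging averages classifiers trained on randomly rebalanced copies of one data set. For ridge-regularized linear classifiers on a two-component mixture, Takahashi (2024) obtained its sharp asymptotics by the non-rigorous replica method. We give a short, self-contained proof of these formulas. It covers non-Gaussian noise, general random weights, convex losses without smoothness or growth conditions, and a fixed or estimated bias. The idea is to add a weak Gaussian field to the cost. One training example then acts on the rest of the system as a bounded shift of this field, and such a shift preserves events of vanishing probability. This gives the linear response needed in the cavity method without a Taylor expansion. All the self-consistent equations then follow from the first-order optimality condition.

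## 1 Introduction

When one class is much rarer than the other, a common remedy is to discard part of the majority class at random, train a classifier, and average over repetitions. This is under-bagging (UB) (Wallace et al., 2011). Its members share training examples, so its accuracy depends on the correlation between different minimizers as well as on each of them separately.

Takahashi (2024) described UB, under-sampling (US) and simple weighting (SW) by one system of scalar equations, in the limit where the dimension and the sample size grow proportionally. That derivation assumes concentration of the order parameters, replica symmetry, and an analytic continuation in two replica numbers. Rigorous treatments of related ensembles start from message passing or a Gaussian comparison theorem, and need a separate universality argument when the data are not Gaussian.

This study proves the formulas directly. The proof has three ingredients.

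- **Linear response by a change of measure.** At a Gaussian point, any Lipschitz map responds linearly along an independent random direction (Lemma 1). No derivative of the loss is estimated, and the noise need not be Gaussian.
- **One identity for all the equations.** The optimality condition expresses an average over the examples as a function of the order parameters. Hence every limit of the order parameters, even a random one, solves the equations (Lemma 2). Concentration does not have to be proved beforehand.
- **Monotonicity.** The monotonicity of the subdifferential of the loss gives uniqueness of the solution, removes the perturbation, and identifies the bias (Lemma 3 and Appendix A.5).

The results are stated in Section 3 and proved in Appendix A.

### 1.1 Further related works

A single classifier on a Gaussian mixture was analyzed by Mignacco et al. (2020). For ensembles with Gaussian data, three approaches are available.

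- Loureiro et al. (2022) use the state evolution of a message passing iteration and show that it approaches the minimizers. Clarté et al. (2024) apply this approach to resampling.
- Bellec and Koriyama (2024) and Koriyama et al. (2024) take the single-estimator asymptotics as input. They then compute the overlap between subsamples for smooth losses.
- Ghane et al. (2026) prove a Gaussian min-max theorem for matrix variables.

Universality for several minimizers on mixture data is studied by Dandi et al. (2023). We use none of these theorems, and we do not know of an earlier proof covering the whole setting of Section 2.

Our argument belongs to the leave-one-out, or cavity, method (El Karoui, 2018; Mai and Liao, 2019), which usually expands a smooth cost around the cavity minimizer. Auxiliary Gaussian fields are a familiar device in spin glass theory. The closest use of one is by Zhang et al. (2026), who treat a single estimator with a nonsmooth penalty and a loss with four bounded derivatives, through a Hamilton–Jacobi equation. Contiguity appears in the cavity analysis of spin glass marginals by Mordecki et al. (2026).

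Three auxiliary arguments are adapted from earlier work. The contraction (9) follows Bellec and Koriyama (2024). The Hilbert-space problem in Appendix B, whose convexity also underlies Lemma 3, follows Montanari et al. (2019) and Bellec and Koriyama (2023). Lemma 4 uses a Kashin-type inequality, proved in the manner of Mendelson (2015).

### 1.2 Notations

| Notation | Description |
|---|---|
| $\lvert x\rvert$, $\lvert x\rvert_p$ | Euclidean norm and $\ell_p$ norm |
| $\mathbf 1$, $e_j$ | all-ones vector in $\mathbb R^N$, and $j$-th basis vector |
| $\mathbb E_X$, $\mathbb V_X$ | mean and variance over $X$ only |
| $\partial\ell$ | subdifferential of a convex function $\ell$ |
| $O_P(1)$, $o_P(1)$ | tight, and tending to zero in probability, as $N\to\infty$ |
| $C$ | constant independent of $N$, which may change from line to line |

## 2 Problem setup

The data $D$ contain $M^\pm$ examples with label $y_\mu=\pm1$. We put $M=M^++M^-$ and let $M^\pm/N\to\alpha^\pm\in(0,\infty)$. The inputs are $x_\mu=y_\mu\mathbf 1/\sqrt N+z_\mu$. The entries $z_{\mu i}$ are iid with law $p_z$, which has mean zero, variance $\Delta>0$ and a finite fourth moment. We write $a_\mu=x_\mu/\sqrt N$, and $A$ for the matrix with rows $a_\mu$.

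The weights $c_\mu\sim p_c^{y_\mu}$ are independent of each other and of $D$. They are nonnegative, not identically zero, and have finite variance. Bernoulli, Poisson and constant weights correspond to subsampling, bootstrap and SW. The losses $l^\pm:\mathbb R\to\mathbb R$ are convex and bounded below, so we may take $l^\pm\ge0$.

For $\lambda>0$, the estimator $(\hat w,\hat B)$ is any measurable minimizer of

$$
\mathcal L(w,b)=\sum_{\mu=1}^M\ell_\mu(b+a_\mu\cdot w)+\frac\lambda2|w|^2,\qquad \ell_\mu=c_\mu l^{y_\mu}. \tag{1}
$$

The bias $b$ is either *estimated*, ranging over $\mathbb R$, or *fixed* at $\bar B$. If it is estimated and all weights of one class vanish, a minimizer may not exist. On this event of exponentially small probability we set $(\hat w,\hat B)=0$.

For a fresh input $x^\pm$ of class $\pm1$, the prediction is $\hat s^\pm=\hat B+x^\pm\cdot\hat w/\sqrt N$. Its average over $K$ independent weight vectors, with the same $D$ and $x^\pm$, is $\hat s_K^\pm$.

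## 3 Asymptotics of the reweighted estimator

For a random variable $F$ defined for each label $y$, put

$$
\langle F\rangle=\alpha^+\mathbb E[F\mid y=1]+\alpha^-\mathbb E[F\mid y=-1].
$$

**Definition 1 (Self-consistent equations).** Given $y$, let $c\sim p_c^y$ and $\xi,\eta\sim\mathcal N(0,\Delta)$ be independent, and set

$$
h=B+ym+\sqrt q\,\xi+\sqrt v\,\eta,\qquad \mathsf u=\arg\min_u\Big\{\frac{u^2}{2\Delta\chi}+c\,l^y(h+u)\Big\},
$$

$$
\hat Q=-\frac{\langle d\mathsf u/dh\rangle}{\chi},\quad \hat m=\frac{\langle y\mathsf u\rangle}{\Delta\chi},\quad \hat\chi=\frac{\langle\mathbb E_{\eta,c}[\mathsf u]^2\rangle}{\Delta\chi^2},\quad \hat v=\frac{\langle\mathbb V_{\eta,c}[\mathsf u]\rangle}{\Delta\chi^2}.
$$

A *solution* is a tuple $(B,m,q,v,\chi)$ with $\chi>0$, $q,v\ge0$ and $q+v>0$ such that

$$
\chi=\frac1{\lambda+\hat Q},\qquad m=\chi\hat m,\qquad q=\chi^2(\hat m^2+\hat\chi),\qquad v=\chi^2\hat v, \tag{2}
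$$

and such that $\langle\mathsf u\rangle=0$ (estimated bias) or $B=\bar B$ (fixed bias).

This is Definition 1 of Takahashi (2024), with the scalar ridge problem solved explicitly. We also allow $v=0$, which occurs for SW. As in that paper, the statements below concern a given solution. They correspond to its Claims 1–4.

**Theorem 1 (Order parameters).** *Suppose that a solution exists. Then it is unique. If $\hat w,\hat w'$ are trained on the same data with independent weights, then, in probability,*

$$
\hat B\to B,\quad \frac{\mathbf 1\cdot\hat w}N\to m,\quad \frac{|\hat w|^2}N\to q+v,\quad \frac{\hat w\cdot\hat w'}N\to q,\quad \frac{|\hat w|_\infty}{\sqrt N}\to0. \tag{3}
$$

*Moreover, in $L^1$ with respect to $D$,*

$$
\frac1N\sum_i\mathbb E_c[\hat w_i]^2\to q,\qquad \frac1N\sum_i\mathbb E_c[\hat w_i]\to m,\qquad \frac1N\sum_i\mathbb V_c[\hat w_i]\to v. \tag{4}
$$

**Theorem 2 (Moments of the predictor).** *Let $n\ge1$ be an integer. Let $\psi$ be Borel and continuous almost everywhere, with $|\psi(\hat s^\pm)|^n$ uniformly integrable in $N$. Then*

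$$
\mathbb E_{D,x^\pm}\big[\mathbb E_c[\psi(\hat s^\pm)]^n\big]\to\mathbb E_\xi\big[\mathbb E_\eta[\psi(B\pm m+\sqrt q\,\xi+\sqrt v\,\eta)]^n\big].
$$

Takahashi states this for any $\psi$ for which the integrals converge, but some regularity is necessary. For discrete noise and constant weights, $\hat s^\pm$ stays in a fixed countable set, and the indicator of that set violates the formula. Uniform integrability is automatic for bounded $\psi$. For the three resampling schemes, and noise with all moments, it holds for every $\psi$ of polynomial growth (Appendix C).

**Theorem 3 (Averaged prediction).** *For every $K\ge1$, the law of $\hat s_K^\pm$, conditional on the data and the weights, converges weakly in probability to $\mathcal N(B\pm m,\sigma_K^2)$, where $\sigma_K^2=\Delta(q+v/K)$.*

**Corollary 4 ($F$-measure).** *Let $\Phi$ be the standard normal distribution function. The conditional probabilities of correctly classifying a positive and a negative input converge in probability to*

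$$
\mathcal S=\Phi\Big(\frac{m+B}{\sigma_K}\Big),\qquad \mathcal R=\Phi\Big(\frac{m-B}{\sigma_K}\Big).
$$

*Their harmonic mean, the $F$-measure, converges to $2/(\mathcal S^{-1}+\mathcal R^{-1})$.*

A solution need not exist for every loss. For example, $l^\pm(s)=s^2$ with an estimated bias gives $\hat w=0$. The following criterion covers the cross-entropy, squared, squared hinge and exponential classification losses.

**Proposition 5 (Existence).** *Let $l^\pm$ be differentiable and have no common minimizer. If the bias is estimated, assume also that $l^+(s)+l^-(s)\to\infty$ as $|s|\to\infty$. Then a solution exists.*

## 4 Summary and Discussions

We proved the replica formulas for UB, US and SW, together with the concentration that their original derivation assumed. The law of the noise enters only through moment bounds and the central limit theorem, so no comparison with a Gaussian model is needed.

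The argument gives no rate of convergence. It also uses the ridge penalty to close the equations from the examples alone. Lemma 1 does not depend on the penalty, but other penalties would require a second cavity step in the coordinates.

## Appendix A. Derivation

### A.1 Additional notations and standard facts

Besides elementary convex analysis, we use the following facts. In the first two, $z$ has iid entries with law $p_z$.

- **(F1)** For a deterministic vector $u$ and matrix $J$, direct expansion gives $\mathbb E(z\cdot u)^4\le C|u|^4$ and $\mathbb V[z\cdot Jz]\le C\operatorname{tr}(J^\top J)$.
- **(F2)** If $U\in\mathbb R^{N\times k}$ satisfies $U^\top U/N\to\Omega$ and $\max|U_{ij}|=o(\sqrt N)$, then $U^\top z/\sqrt N\to\mathcal N(0,\Delta\Omega)$ in law. This is Lindeberg's theorem.
- **(F3)** Gaussian integration by parts gives two identities. If $\zeta\sim\mathcal N(0,I_N)$ and $f:\mathbb R^N\to\mathbb R^N$ is Lipschitz with Jacobian $J$, then (Bellec and Zhang, 2021)
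$$\mathbb E\big(\zeta\cdot f(\zeta)-\operatorname{tr}J(\zeta)\big)^2=\mathbb E|f(\zeta)|^2+\mathbb E\operatorname{tr}\big(J(\zeta)^2\big).$$
If $Z,Z'$ are jointly Gaussian and standard with correlation $r\in(-1,1)$, and $F$ is Lipschitz, then $\frac d{dr}\mathbb E[F(Z)F(Z')]=\mathbb E[F'(Z)F'(Z')]$.
- **(F4)** For iid integrable vectors $X_i$, independent uniform signs $\sigma_i$ and a bounded set $T$, symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$\mathbb E\sup_{e\in T}\Big|\sum_i\big(|X_i\cdot e|-\mathbb E|X_i\cdot e|\big)\Big|\le4\,\mathbb E\sup_{e\in T}\Big|\sum_i\sigma_iX_i\cdot e\Big|.$$

**The scalar problem.** For $\ell=c\,l^y$ and $\kappa>0$, let $G_\kappa(h)$ be the unique $g$ with $-g\in\partial\ell(h+\kappa g)$. Equivalently, $\kappa G_\kappa(h)$ minimizes $u^2/(2\kappa)+\ell(h+u)$. By the usual properties of proximal maps, $G_\kappa(h)$ is continuous in $(\kappa,h,c)$, and is non-increasing and $1/\kappa$-Lipschitz in $h$. Comparison with $u=0$ gives $\kappa G_\kappa(b)^2\le2\ell(b)$. Hence, for all $h$ and $b$,

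$$
\kappa|G_\kappa(h)|\le\sqrt{2\kappa\ell(b)}+|h-b|. \tag{5}
$$

**The equations for one learner.** Fix $\epsilon\ge0$ and $b\in\mathbb R$. For $m\in\mathbb R$ and $\rho,\chi>0$, let $Z\sim\mathcal N(0,1)$ be independent of $c$, and put

$$
\kappa=\epsilon+\Delta\chi,\quad h=b+ym+\sqrt\Delta\,\rho Z,\quad \mathsf g=G_\kappa(h),\quad \hat Q=-\Delta\langle G_\kappa'(h)\rangle\ge0.
$$

We say that $(m,\rho,\chi)$ solves $S(\epsilon,b)$ if

$$
\chi(\lambda+\hat Q)=1,\qquad m=\chi\langle y\mathsf g\rangle,\qquad \rho^2=m^2+\chi^2\big(\Delta\langle\mathsf g^2\rangle+\epsilon^2\big). \tag{6}
$$

**The overlap.** In $\langle\mathsf g\mathsf g'\rangle_r$, the variable $\mathsf g'$ is built from the same label, an independent weight $c'$, and a standard Gaussian $Z'$ having correlation $r$ with $Z$.

Substitute $\mathsf u=\Delta\chi\mathsf g$, $\rho^2=q+v$ and $r=q/\rho^2$ in Definition 1. It then states that $(m,\rho,\chi)$ solves $S(0,B)$, that

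$$
\langle\mathsf g\rangle=0\ \text{ (estimated bias)}\qquad\text{or}\qquad B=\bar B\ \text{ (fixed bias)}, \tag{7}
$$

and that $r\in[0,1]$ satisfies

$$
r=\Psi(r):=\rho^{-2}\big(m^2+\Delta\chi^2\langle\mathsf g\mathsf g'\rangle_r\big). \tag{8}
$$

For any solution of $S(0,B)$, (F3) and $0\le-\kappa G_\kappa'\le1$ give

$$
0\le\Psi'(r)=\kappa^2\langle G_\kappa'(h)G_\kappa'(h')\rangle_r\le-\kappa\langle G_\kappa'(h)\rangle=1-\lambda\chi<1. \tag{9}
$$

Also $\Psi(0)\ge0$, and $\Psi(1)\le1$ by Cauchy–Schwarz. So (8) has exactly one root in $[-1,1]$, and this root lies in $[0,1]$.

### A.2 Linear response

**Lemma 1.** *Let $\zeta\sim\mathcal N(0,I_N)$, let $a=\pm\mathbf 1/N+z/\sqrt N$, and let $f:\mathbb R^N\to\mathbb R^N$ be a random $C$-Lipschitz map with $|f(0)|=O_P(\sqrt N)$. Assume that $\zeta,a,f$ are independent. Then, for every $T$,*

$$
\sup_{|t|\le T}\Big|a\cdot\big(f(\zeta+ta)-f(\zeta)\big)-t\Delta\frac{\zeta\cdot f(\zeta)}N\Big|=o_P(1).
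$$

*Proof.* Let $J$ be the Jacobian of $f$. It exists almost everywhere by Rademacher's theorem, and we set $J=0$ elsewhere. Put

$$
R(x)=a\cdot J(x)a-\Delta\,x\cdot f(x)/N.
$$

Since $a$ is independent of $J(\zeta)$, (F1) gives $a\cdot J(\zeta)a=\Delta\operatorname{tr}J(\zeta)/N+o_P(1)$. By (F3), applied conditionally on $f$, we have $\operatorname{tr}J(\zeta)=\zeta\cdot f(\zeta)+O_P(\sqrt N)$. Thus $R(\zeta)=o_P(1)$.

Given $(f,a)$, the law of $\zeta+ta$ has density $\exp(ta\cdot\zeta-t^2|a|^2/2)$ with respect to the law of $\zeta$. This density has second moment $e^{t^2|a|^2}$. By Cauchy–Schwarz, for every $\delta>0$,

$$
\mathbb P\big(|R(\zeta+ta)|>\delta\big)\le\mathbb P(|a|^2>2\Delta)+e^{t^2\Delta}\,\mathbb P\big(|R(\zeta)|>\delta\big)^{1/2}\to0.
$$

The shift changes $x\cdot f(x)/N$ by only $O_P(N^{-1/2})$. Therefore

$$
d(t):=a\cdot\big(J(\zeta+ta)-J(\zeta)\big)a=o_P(1)\quad\text{for each }t.
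$$

Since $|d(t)|\le C|a|^2$ and $\mathbb E|a|^4\le C$, it follows that $\mathbb E\int_{-T}^T|d(t)|\,dt\to0$. By Fubini's theorem, almost surely $f$ is differentiable at $\zeta+ta$ for almost every $t$. Hence

$$
a\cdot\big(f(\zeta+ta)-f(\zeta)\big)=t\,a\cdot J(\zeta)a+\int_0^td(\tau)\,d\tau,
$$

and the claim follows from $R(\zeta)=o_P(1)$. ∎

### A.3 Perturbed system

Fix $\epsilon\in(0,1]$ and a bias $b\in\mathbb R$. In this subsection, constants may depend on both. Take an independent field $\zeta\sim\mathcal N(0,I_N)$, and let $(w,g)\in\mathbb R^N\times\mathbb R^M$ minimize the strongly convex function

$$
\sum_\mu\Big[\ell_\mu(b+a_\mu\cdot w+\epsilon g_\mu)+\frac\epsilon2g_\mu^2\Big]+\frac\lambda2|w|^2-\epsilon\,\zeta\cdot w. \tag{10}
$$

Minimizing over $g$ replaces each loss by its Moreau envelope. The minimizer is characterized by

$$
-g_\mu\in\partial\ell_\mu(b+a_\mu\cdot w+\epsilon g_\mu),\qquad \lambda w=A^\top g+\epsilon\zeta. \tag{11}
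$$

Let $(w',g')$ be the minimizer for independent weights, with the same data and field. Define

$$
U=(\mathbf 1,\zeta,w,w')\in\mathbb R^{N\times4},\quad \Omega_N=\frac{U^\top U}N,\quad \Gamma_N=\frac1N\sum_\mu g_\mu,\quad \theta_N=(\Omega_N,\Gamma_N).
$$

**Lemma 2.** *The sequence $\theta_N$ is tight. Let $\theta=(\Omega,\Gamma)$ be any subsequential limit in law, and name its possibly random entries by*

$$
\Omega=\begin{pmatrix}1&0&m&m'\\0&1&\epsilon\chi&\epsilon\chi'\\ m&\epsilon\chi&\rho^2&q\\ m'&\epsilon\chi'&q&\rho'^2\end{pmatrix},\qquad \rho,\rho'\ge0.
$$

*Almost surely, $(m,\rho,\chi)$ and $(m',\rho',\chi')$ solve $S(\epsilon,b)$, and the associated variables $\mathsf g,\mathsf g'$ satisfy*

$$
\Gamma=\langle\mathsf g\rangle,\qquad q=mm'+\chi\chi'\big(\Delta\langle\mathsf g\mathsf g'\rangle_{q/(\rho\rho')}+\epsilon^2\big). \tag{12}
$$

*Proof.* **Step 1: bounds.** Comparing (10) with its value at the origin gives

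$$
|w|^2+|g|^2\le C\Big(\sum_\mu c_\mu+|\zeta|^2\Big),\qquad\text{so}\qquad\mathbb E\big[|w|^4+|g|^4\big]\le CN^2. \tag{13}
$$

Thus $\theta_N$ is bounded in $L^2$. The bound (13) also holds if an example is deleted, or if a coordinate of $w$ is constrained to vanish.

Let $(\tilde w,\tilde g)$ be the minimizer under the constraint $w_i=0$. It is independent of the $i$-th column of $A$. After minimization over $g$, the cost is $\lambda$-strongly convex in $w$. Its gradient at $\tilde w$ is $\lambda\tilde w-A^\top\tilde g-\epsilon\zeta$, which vanishes outside coordinate $i$. Hence

$$
\lambda|w_i|\le\lambda|w-\tilde w|\le|(A^\top\tilde g)_i+\epsilon\zeta_i|.
$$

By (F1) and (13), $\mathbb Ew_i^4\le C$. Therefore

$$
|w|_\infty=O_P(N^{1/4}). \tag{14}
$$

**Step 2: one example.** Take an example $\mu$ with label $y$, and mark by $\circ$ the quantities computed without it. By strong convexity, $(w^\circ,g^\circ)$ is a $C$-Lipschitz function of the field. The map $f:\zeta\mapsto w^\circ$ is also monotone. It is independent of $(\zeta,a_\mu)$, and $|f(0)|=O_P(\sqrt N)$ by (13).

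By (11), the pair $(w,(g_\nu)_{\nu\ne\mu})$ is exactly the minimizer without example $\mu$ in a shifted field. In particular,

$$
w=f(\zeta+g_\mu a_\mu/\epsilon). \tag{15}
$$

Consequently $a_\mu\cdot(w-w^\circ)=kg_\mu$ for some $0\le k\le C|a_\mu|^2$. With $h_\mu=b+a_\mu\cdot w^\circ$, (11) reads $g_\mu=G_{\epsilon+k}(h_\mu)$. So (5) gives

$$
(\epsilon+k)|g_\mu|\le C(1+|a_\mu|)\sqrt{c_\mu}+|a_\mu\cdot w^\circ|.
$$

The right side is bounded in $L^4$ by independence, (F1) and (13). Thus $g_\mu$ and $a_\mu\cdot w$ are bounded in $L^4$, and the same holds for the second learner. It follows that

$$
V_\mu:=g_\mu U^\top a_\mu\in\mathbb R^4
$$

is bounded in $L^2$. Also, the shift in (15) has norm $O_P(1)$. Deleting the example therefore moves both minimizers by $O_P(1)$, so $\theta_N=\theta_N^\circ+o_P(1)$.

Put $\chi_N=\zeta\cdot w/(\epsilon N)$. Lemma 1 is uniform in $t$, so it applies at the tight random value $t=g_\mu/\epsilon$ and gives

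$$
a_\mu\cdot w=a_\mu\cdot w^\circ+\Delta\chi_Ng_\mu+o_P(1). \tag{16}
$$

Lemma 1 at $t=1$ and the monotonicity of $f$ show that $\chi_N\ge-o_P(1)$. Substituting (16) into (11), and using that $G_\kappa$ is $1/\epsilon$-Lipschitz for $\kappa\ge\epsilon$, we obtain

$$
g_\mu=G_{\epsilon+\Delta\max(\chi_N,0)}(h_\mu)+o_P(1). \tag{17}
$$

The pair $(U^\circ,\theta_N^\circ)$ is independent of $(a_\mu,c_\mu,c_\mu')$, and the entries of $U^\circ$ are uniformly $o_P(\sqrt N)$ by (14). Apply (F2) conditionally on this pair. Along the subsequence,

$$
(\theta_N,c_\mu,c_\mu',U^{\circ\top}a_\mu)\to(\theta,c,c',H)\quad\text{in law}.
$$

Given $\theta$, the variables $c,c'\sim p_c^y$ and $H\sim\mathcal N(y\Omega e_1,\Delta\Omega)$ are independent. By (16), (17) and their primed versions, $(\theta_N,g_\mu,V_\mu)\to(\theta,\mathsf g,\mathsf V)$ in law, where

$$
\mathsf g=G_{\epsilon+\Delta\chi}(b+H_3),\quad \mathsf g'=G_{\epsilon+\Delta\chi'}(b+H_4),\quad \mathsf V=\mathsf g\,\big(H+\Delta\chi\mathsf g\,e_3+\Delta\chi'\mathsf g'e_4\big).
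$$

Here $\mathsf g$ uses the weight $c$, and $\mathsf g'$ uses $c'$.

**Step 3: closing the equations.** Multiplying the second equation of (11) by $U^\top/N$ gives

$$
\Omega_N(\lambda e_3-\epsilon e_2)=\frac1N\sum_\mu V_\mu.
$$

Multiply by $\varphi(\theta_N)$, with $\varphi$ bounded and continuous, and take expectations. By exchangeability, $\mathbb E[\varphi(\theta_N)V_\mu]$ depends on $\mu$ only through its label. Step 2 and the $L^2$ bounds allow us to pass to the limit:

$$
\mathbb E\big[\varphi(\theta)\,\Omega(\lambda e_3-\epsilon e_2)\big]=\mathbb E\big[\varphi(\theta)\langle\mathsf V\rangle\big],
$$

where the bracket is taken at fixed $\theta$. Since $\varphi$ is arbitrary, $\Omega(\lambda e_3-\epsilon e_2)=\langle\mathsf V\rangle$ almost surely. The same argument applied to $\Gamma_N=N^{-1}\sum_\mu g_\mu$ gives $\Gamma=\langle\mathsf g\rangle$.

Gaussian integration by parts gives $\langle\mathsf gH\rangle=\langle y\mathsf g\rangle\Omega e_1-\hat Q\,\Omega e_3$. If $\rho=0$, this holds with $\hat Q:=0$, because $H_3$ is then constant. Hence

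$$
(\lambda+\hat Q)\begin{pmatrix}m\\ \epsilon\chi\\ \rho^2\\ q\end{pmatrix}
=\langle y\mathsf g\rangle\begin{pmatrix}1\\0\\ m\\ m'\end{pmatrix}
+\epsilon\begin{pmatrix}0\\1\\ \epsilon\chi\\ \epsilon\chi'\end{pmatrix}
+\Delta\begin{pmatrix}0\\0\\ \chi\langle\mathsf g^2\rangle\\ \chi'\langle\mathsf g\mathsf g'\rangle\end{pmatrix}.
$$

The second row is $\chi(\lambda+\hat Q)=1$. So $\chi>0$, and $\rho\ge\epsilon\chi>0$ because $\Omega$ is positive semidefinite. The other rows, multiplied by $\chi$, are the remaining equations of (6) and (12). The primed triple is handled symmetrically. ∎

### A.4 Stability of the self-consistent equations

From now on, fix a solution in the sense of Definition 1. Denote its bias by $B$, and its other quantities by $m_*,\rho_*,\chi_*,q_*,\mathsf g_*$. Let $L^2$ be the space of functions of $(y,c,Z)$ with inner product $\langle F_1F_2\rangle$. By (5), every $\mathsf g$ belongs to $L^2$.

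**Lemma 3.** *Fix $b\in\mathbb R$. Consider a sequence of numbers $\epsilon\ge0$ tending to zero, and corresponding solutions $(m,\rho,\chi)$ of $S(\epsilon,b)$, such that*

$$
\liminf\,(b-B)\langle\mathsf g-\mathsf g_*\rangle\ge0.
$$

*Then $(m,\rho,\chi)\to(m_*,\rho_*,\chi_*)$, $\mathsf g\to\mathsf g_*$ in $L^2$, and $b=B$.*

*Proof.* In the Hilbert space $\mathbb R\times L^2\times\mathbb R$, put

$$
p=(\langle y\mathsf g\rangle,\sqrt\Delta\,\mathsf g,\epsilon),\qquad p_*=(\langle y\mathsf g_*\rangle,\sqrt\Delta\,\mathsf g_*,0).
$$

By (6), the vector $\chi p$ has first coordinate $m$ and norm $\rho$, and $\chi\le1/\lambda$. Integration by parts gives

$$
\sqrt\Delta\,\langle Z\mathsf g\rangle=-\rho\hat Q=\lambda\rho-\|p\|. \tag{18}
$$

Let $s=h+\kappa\mathsf g$, so that $-\mathsf g\in\partial\ell(s)$, and define $s_*$ likewise. Since $\partial\ell$ is monotone, expanding with (6) and (18) yields

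$$
0\ge\langle(\mathsf g-\mathsf g_*)(s-s_*)\rangle=(b-B)\langle\mathsf g-\mathsf g_*\rangle+\epsilon\langle\mathsf g(\mathsf g-\mathsf g_*)\rangle-\chi\epsilon^2+E,
$$

where

$$
\begin{aligned}
E&=(p-p_*)\cdot(\chi p-\chi_*p_*)+\lambda(\rho-\rho_*)^2-(\rho-\rho_*)(\|p\|-\|p_*\|)\\
&=\lambda(\rho-\rho_*)^2+(\chi+\chi_*)\big(\|p\|\|p_*\|-p\cdot p_*\big)\\
&\ge\lambda(\rho-\rho_*)^2+2\lambda\chi\chi_*\big(\|p\|\|p_*\|-p\cdot p_*\big)=\lambda\|\chi p-\chi_*p_*\|^2.
\end{aligned}
$$

Using $\mathsf g(\mathsf g-\mathsf g_*)\ge-\mathsf g_*^2/4$, we arrive at

$$
\lambda\|\chi p-\chi_*p_*\|^2+(b-B)\langle\mathsf g-\mathsf g_*\rangle\le\frac{\epsilon^2}\lambda+\frac\epsilon4\langle\mathsf g_*^2\rangle. \tag{19}
$$

Thus $\chi p\to\chi_*p_*$. This gives $m\to m_*$, $\rho\to\rho_*>0$ and $\chi\mathsf g\to\chi_*\mathsf g_*$. By (18), $\sqrt\Delta\langle Z\chi\mathsf g\rangle=\rho(\lambda\chi-1)$. Hence $\chi\to\chi_*$, and then $\mathsf g\to\mathsf g_*$.

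By continuity of $G$, the last limit implies $G_{\kappa_*}(t+b-B)=G_{\kappa_*}(t)$ for all $t$ and almost all $(y,c)$. If $b\ne B$, the monotone function $G_{\kappa_*}$ is periodic, hence constant. Then $\ell$ has the same slope everywhere, and this slope is zero because $\ell\ge0$. So $\mathsf g_*=0$, and (6) gives $\rho_*=0$, a contradiction. ∎

Lemma 3 has three consequences.

**(a) Uniqueness.** A second solution in the sense of Definition 1, with bias $b$, is a constant sequence with $\epsilon=0$. It satisfies $(b-B)\langle\mathsf g-\mathsf g_*\rangle=0$ by (7). So it has the same $(B,m,\rho,\chi)$, and the same $q$ by (9).

**(b) The case $b=B$.** As $\epsilon\to0$, all solutions of $S(\epsilon,B)$ approach the starred one, uniformly. By Cauchy–Schwarz, (12) then reads $r=\Psi(r)+o(1)$, where $r=q/(\rho\rho')$ and $\Psi$ is built from the starred solution. By (9), $q\to q_*$. Together with Lemma 2, this shows that

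$$
\frac1N\big(\mathbf 1\cdot w,\ |w|^2,\ w\cdot w'\big)\to(m_*,\rho_*^2,q_*) \tag{20}
$$

in probability, as first $N\to\infty$ and then $\epsilon\to0$.

**(c) The case $b\ne B$, with estimated bias.** Here $\langle\mathsf g_*\rangle=0$. There is $\gamma>0$ such that $(b-B)\langle\mathsf g\rangle\le-2\gamma$ for all solutions of $S(\epsilon,b)$ with $\epsilon$ small. Otherwise we could extract a sequence contradicting Lemma 3. By Lemma 2, for all small $\epsilon$,

$$
\mathbb P\big((b-B)\Gamma_N<-\gamma\big)\to1. \tag{21}
$$

### A.5 Removing the perturbation

If the bias is estimated, the two losses cannot both be non-increasing, nor both non-decreasing. Otherwise $\mathsf g_*$ would have one sign, and (7) would force $\mathsf g_*=0$ and $\rho_*=0$. By convexity, there are labels $y_1,y_2$ and $\gamma_0>0$ with

$$
l^{y_1}(s)\ge\gamma_0s-C,\qquad l^{y_2}(s)\ge-\gamma_0s-C. \tag{22}
$$

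So (1) is coercive outside the exceptional event of Section 2, which we may ignore when proving convergence in probability. For either treatment of the bias, a minimizer therefore exists and has multipliers $\hat g\in\mathbb R^M$ with

$$
-\hat g_\mu\in\partial\ell_\mu(\hat s_\mu),\qquad \hat s_\mu=\hat B+a_\mu\cdot\hat w,\qquad \lambda\hat w=A^\top\hat g. \tag{23}
$$

If the bias is estimated, also $\sum_\mu\hat g_\mu=0$. Comparison with $(w,b)=(0,B)$ gives

$$
|\hat w|^2\le C\sum_\mu c_\mu. \tag{24}
$$

**Lemma 4.** $|\hat g|=O_P(\sqrt N)$.

For Lipschitz losses, such as the cross-entropy and the hinge, this is immediate from $|\hat g_\mu|\le Cc_\mu$. The following proof is needed only for other losses.

*Proof.* The subgradient inequality at the point $B-\operatorname{sign}\hat g_\mu$, together with $\ell_\mu\ge0$, gives

$$
|\hat g_\mu|+\hat g_\mu(\hat s_\mu-B)\le\ell_\mu(B-\operatorname{sign}\hat g_\mu)\le Cc_\mu.
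$$

Since $\sum_\mu\hat g_\mu(\hat s_\mu-B)=\lambda|\hat w|^2\ge0$, we get $|\hat g|_1=O_P(N)$.

Let $z^i=(z_{\mu i})_{\mu\le M}$, and put $F(e)=N^{-1}\sum_i|z^i\cdot e|$ for $e\in\mathbb R^M$. By (23) and (24),

$$
F(\hat g)\le\lambda|\hat w|+|\hat g|_1/\sqrt N=O_P(\sqrt N).
$$

For unit vectors $e$, (F1) and Hölder's inequality give $\mathbb EF(e)\ge\gamma_1$ for a constant $\gamma_1>0$. On the set $T=\{e:|e|=1,\ |e|_1\le\delta\sqrt N\}$ we have $|e|_{4/3}\le(|e|_1|e|)^{1/2}\le\sqrt\delta\,N^{1/4}$. Put $X=N^{-1/2}\sum_i\sigma_iz^i$, so that $\mathbb E|X|_4\le CN^{1/4}$ by (F1). By (F4),

$$
\mathbb E\sup_T|F-\mathbb EF|\le\frac4{\sqrt N}\,\mathbb E|X|_4\,\sqrt\delta\,N^{1/4}\le C\sqrt\delta.
$$

So $F\ge\gamma_1/2$ on $T$ with probability at least $1-C\sqrt\delta$. On this event, whether or not $\hat g/|\hat g|$ lies in $T$,

$$
|\hat g|\le\frac{|\hat g|_1}{\delta\sqrt N}+\frac{2F(\hat g)}{\gamma_1}.
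$$

Since $\delta>0$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 1.** Uniqueness is (a). Let $(w,g)$ minimize (10), with $b=\bar B$ if the bias is fixed. By (11), (23) and the monotonicity of $\partial\ell_\mu$,

$$
\begin{aligned}
0&\ge\sum_\mu(g_\mu-\hat g_\mu)\big(b+a_\mu\cdot w+\epsilon g_\mu-\hat s_\mu\big)\\
&=N(b-\hat B)\Gamma_N+\lambda|w-\hat w|^2-\epsilon\,\zeta\cdot(w-\hat w)+\epsilon\,g\cdot(g-\hat g).
\end{aligned}
$$

Completing squares and using $\epsilon\le1$ gives the finite-dimensional counterpart of (19):

$$
\frac\lambda{2N}|w-\hat w|^2+(b-\hat B)\Gamma_N\le\epsilon Y_N,\qquad Y_N=\frac{|\zeta|^2}{2\lambda N}+\frac{|\hat g|^2}{4N}. \tag{25}
$$

The sequence $Y_N$ is tight by Lemma 4, and it depends on neither $\epsilon$ nor $b$.

Suppose that the bias is estimated, and take $b=B\pm\delta$ with $\delta>0$. If $\pm(\hat B-B)>2\delta$ and the event in (21) occurs, then $(b-\hat B)\Gamma_N>\gamma$. By (25),

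$$
\limsup_N\mathbb P\big(\pm(\hat B-B)>2\delta\big)\le\limsup_N\mathbb P(Y_N>\gamma/\epsilon).
$$

Letting $\epsilon\to0$ proves $\hat B\to B$. For a fixed bias this limit is trivial.

Now take $b=B$. Since $\Gamma_N$ is tight, (25) gives $|w-\hat w|^2/N\le2\epsilon Y_N/\lambda+o_P(1)$, and likewise for the second learner. Let $N\to\infty$ and then $\epsilon\to0$. Then (20) and (14) transfer to $\hat w,\hat w'$, which proves (3).

By (24), $|\hat w|^2/N$ is uniformly integrable. So the limits in (3) that involve $\hat w$ also hold in $L^1$. Taking conditional expectations given $D$, and using $\mathbb E_{c,c'}[\hat w\cdot\hat w']=|\mathbb E_c\hat w|^2$, proves (4). ∎

### A.6 Distribution of the prediction

We return to the unstarred notation of Section 3. Let $\hat s_{(1)},\dots,\hat s_{(K)}$ be the predictions at the same $x^\pm$ of $K$ learners with independent weights. Condition on the data and the weights. By (3) and (F2), applied along almost surely convergent subsequences, the joint law of the predictions converges weakly in probability to that of

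$$
\big(B\pm m+\sqrt q\,\xi+\sqrt v\,\eta_k\big)_{k\le K},\qquad \xi,\eta_1,\dots,\eta_K\ \text{iid}\ \mathcal N(0,\Delta).
$$

Averaging the coordinates proves Theorem 3. Corollary 4 follows because $\sigma_K>0$.

For Theorem 2, take $K=n$. The left side equals $\mathbb E\prod_{k\le n}\psi(\hat s_{(k)})$. The limiting marginals have densities, so the product is continuous at almost every point of the limiting law. Its absolute value is at most $n^{-1}\sum_k|\psi(\hat s_{(k)})|^n$, so it is uniformly integrable. Its expectation therefore converges to $\mathbb E\prod_k\psi(B\pm m+\sqrt q\,\xi+\sqrt v\,\eta_k)$, which is the right side. ∎

## Appendix B. Existence of a solution

We prove Proposition 5. Minimize $\langle c\,l^y(s)\rangle+\lambda\rho^2/2$ over $s\in L^2$ and $m,\rho\in\mathbb R$, and also over $B$ if the bias is estimated, subject to

$$
\|P\|\le\rho,\qquad P=\Big(m,\ \frac{s-B-ym}{\sqrt\Delta}-\rho Z\Big)\in\mathbb R\times L^2.
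$$

The problem is convex, and its objective is lower semicontinuous by Fatou's lemma. On a feasible sublevel set, $\rho$, $m$ and $\|s-B\|$ are bounded. An estimated $B$ is bounded too, because the hypothesis implies (22) and $c\in L^2$. By weak compactness, a minimizer exists.

The point $m=0$, $\rho=1$, $s=B+\sqrt\Delta\,Z\,1_{\{|Z|\le T\}}$ has finite cost and is strictly feasible for large $T$. So there is a Lagrange multiplier $\beta\ge0$ with $\beta(\|P\|-\rho)=0$. The constraint function is continuous, so the subdifferential sum rule applies. It provides $p=(p_0,\sqrt\Delta\,\mathsf g)\in\beta\,\partial\|\cdot\|(P)$ such that the minimizer also minimizes, without constraint,

$$
\langle c\,l^y(s)\rangle+\frac\lambda2\rho^2+p\cdot P-\beta\rho.
$$

Optimality in $s$, $m$ and $\rho$ gives

$$
\mathsf g=-c\,(l^y)'(s),\qquad p_0=\langle y\mathsf g\rangle,\qquad \sqrt\Delta\,\langle Z\mathsf g\rangle=\lambda\rho-\beta. \tag{26}
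$$

If the bias is estimated, optimality in $B$ gives $\langle\mathsf g\rangle=0$.

Suppose that $\rho=0$. Then $s=B$, so $\mathsf g$ does not depend on $Z$, and (26) gives $\beta=0$. Hence $\mathsf g=0$ and $B$ minimizes both losses, which is excluded. So $\rho>0$. Then $\beta>0$ as well, since $\beta=0$ would give $\mathsf g=0$ and $\rho=0$.

Consequently $\|P\|=\rho$ and $P=\chi p$, with $\chi=\rho/\beta$. This means that $m=\chi\langle y\mathsf g\rangle$ and $s=h+\Delta\chi\mathsf g$, so $\mathsf g=G_{\Delta\chi}(h)$. The equality $\|P\|=\rho$ is the third equation of (6). After integration by parts, the last equation of (26) is the first equation of (6). Thus $S(0,B)$ and (7) hold, and Appendix A.1 supplies the root of (8). ∎

## Appendix C. Unbounded test functions and the infinite ensemble

Assume that a solution exists and that $p_z$ and $p_c^\pm$ have all moments. If the bias is estimated, assume also that the nonzero weights are bounded away from zero. Subsampling, bootstrap and SW satisfy these conditions on the weights.

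By (24), every moment of $|\hat w|/\sqrt N$ is bounded. For an estimated bias, put $W^y=\sum_{\mu:y_\mu=y}c_\mu$. Sum (22) over the relevant class with weights $c_\mu$, and use $\mathcal L(\hat w,\hat B)\le\mathcal L(0,0)$. When both $W^\pm$ are positive, this gives

$$
|\hat B|\le C\sum_{y=\pm1}\frac1{W^y}\Big(\sum_\mu c_\mu+|\hat w|\,\Big|\sum_{\mu:y_\mu=y}c_\mu a_\mu\Big|\Big).
$$

Otherwise $\hat B=0$. The expression in parentheses is $O(N)$ in every $L^k$, by the Marcinkiewicz–Zygmund bound $\mathbb E|z\cdot u|^k\le C_k|u|^k$. The total $W^y$ exceeds a fixed multiple of $N$ except with exponentially small probability, and it is bounded away from zero when positive.

Hence every moment of $\hat B$, and therefore of $\hat s^\pm$, is bounded. So the uniform integrability in Theorem 2 holds for every $\psi$ of polynomial growth.

Moreover, $\mathbb E_c\hat B\to B$ in probability, and $|\mathbb E_c\hat w|_\infty\le\mathbb E_c|\hat w|_\infty=o_P(\sqrt N)$. By (4) and (F2), Theorem 3 extends to the fully averaged prediction $\mathbb E_c[\hat s^\pm]$, with $\sigma_\infty^2=\Delta q$. Corollary 4 extends as well when $q>0$.
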